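\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Latent Capacity Region: From a Symmetric Rate Vector\\ to Arbitrary Common Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broadcast channel with $K$ receivers can carry one message for each of the $2^K-1$ groups of receivers. The latent capacity region of a rate vector $\R^*$ consists of the rate vectors that are achievable on every channel on which $\R^*$ is achievable. Grokop and Tse found it for $K\le 3$, and Tian found its symmetric part when $\R^*$ is symmetric. We treat arbitrary messages and arbitrary $K$. When $\R^*$ is symmetric, or has the layered product form created by independent fading, a linear program describes the entire region to within a factor of two, and the cut-set bound is tight to within a factor of $6.33$. The first factor tends to one if the messages go to unions of large classes of statistically identical receivers. We also find the region exactly for any number of classes, when both rate vectors are symmetric within each class and the group types used by $\R^*$ are nested. Two consequences follow. If a traffic pattern loads all receivers equally at each group size, then its symmetrization implies one half of it on every channel, and one half is best possible. For the scalar Gaussian broadcast channel with independent fading known at all terminals, the capacity region for any message set is determined to within a factor of two and a constant number of bits per message, and to within seven bits per message in the limit of large classes.
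\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, combination network, common message, interference alignment, latent capacity region.
\end{IEEEkeywords}

\section{Introduction}

Even when the capacity region of a broadcast channel cannot be computed, one point of it reveals many others. Suppose the transmitter has a message for each nonempty set of the $K$ receivers, and a rate vector $\R^*$ is known to be achievable. A bit meant for a group can be spent on a subgroup, and an outer code can turn bits for several groups into bits for a larger one. Which rate vectors follow from $\R^*$, whatever the channel?

Grokop and Tse \cite{GT} posed this question and answered it for two and three receivers. Tian \cite{Tian} named the answer the \emph{latent capacity region}. He solved the symmetric case for every $K$, where the rate of a group depends only on its size, both in $\R^*$ and in the implied vector. His solution is a table of exchange rates between group sizes, attained by erasure codes and message splitting. The region is also the capacity region of a combination network, and later work has used this form. Salimi, Liu and Cui \cite{SLC} derived generalized cut-set bounds, and Romero and Varanasi \cite{RV} a general superposition inner bound; both recover the results of \cite{GT,Tian}. Other networks have been solved for special sets of two or four messages \cite{BPD,SV1,SV2}. These capacity results either limit the number of receivers or restrict the messages.

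The two symmetry assumptions in \cite{Tian} differ in nature. The vector $\R^*$ describes the channel, and it is symmetric whenever it comes from statistically identical receivers treated alike. The implied vector describes the traffic. For it to be symmetric, all $\binom Kj$ groups of size $j$ must be active at the same rate. In this work we remove the assumption on the traffic and weaken the one on the channel.

A small example shows what changes. Let $K=4$, let the groups $13,14,23,24$ each be able to receive three symbols, and let the desired messages be $W_{12}$ and $W_{34}$. Repetition delivers three symbols of each message, but four are possible. Split $W_{12}$ into pieces $a,b$ and $W_{34}$ into pieces $c,d$, each of two symbols, and address these pieces to the larger groups $123,124,134,234$. Send group $13$ three generic linear combinations of $a$ and $c$, group $14$ three of $b$ and $c$, and so on. Receiver $1$ obtains six equations in $a,b,c$, and never sees $d$. It pays for only half of the unwanted message. We show that this kind of payment is enough in general, and that it is unavoidable when the groups are large.

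Our results hold for every $K$.
\begin{itemize}
\item If $\R^*$ has a \emph{regular layering}, which covers symmetric vectors and those produced by independent fading, an explicit polytope gives the whole latent capacity region to within a factor of two. The factor tends to one for messages addressed to unions of large classes of identical receivers (Theorem~\ref{thm:main}).
\item If the receivers form any number of classes, both vectors are symmetric within classes, and the group types in $\R^*$ are nested, the region is determined exactly (Theorem~\ref{thm:exact}). The case of one class is Tian's theorem, which receives a short proof.
\end{itemize}

These results matter for two reasons. First, they show that the symmetric problem is close to universal. On a channel that treats its receivers alike, it governs all evenly spread traffic to within a factor of two (Theorem~\ref{thm:universal}). Second, they give approximate capacity regions for arbitrary message sets on channels that are not degraded: the cut-set bound is tight to within a constant factor for networks with a regular layering (Theorem~\ref{thm:cut}), and the polytope approximates the capacity region under independent Gaussian fading known at all terminals (Theorem~\ref{thm:fading}). The region of a completely general $\R^*$ is not determined here.

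Several ideas have earlier sources. With one layer and disjoint groups, our formula is the analogue of the degrees of freedom of the compound multiple-antenna broadcast channel \cite{WSK,GJW,MA}, and our code is a combinatorial form of blind interference alignment \cite{WGJ}. It lies within the framework of \cite{RV}; what is new is the choice of the splitting and its optimality. The factor of two recalls load balancing through random intermediate nodes \cite{VB} and correlation gap bounds \cite{ADSY}. The converse uses $K$-way submodularity, as do \cite{Tian,SLC}. Its new ingredient is one division of each message among the layers that serves all groups of receivers at once.

\section{Problem Definition and Preliminaries}

Let $\mathcal I_K=\{1,\dots,K\}$. The letters $A,B,G,T$ denote subsets of $\mathcal I_K$, and $A$ is always nonempty. Logarithms are binary unless a base is shown. As in \cite{Tian}, channels may have memory.

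\begin{definition}
An $(n,\R)$ code has independent uniform messages $W_A$ of $\lfloor nR_A\rfloor$ bits, a deterministic encoder for $n$ channel uses, and $K$ decoders. Decoder $k$ estimates $\mathcal W_k=\{W_A:k\in A\}$. The capacity region $\mathcal C_p$ of a channel $p$ is the closure of the set of vectors $\R$ that admit codes with vanishing average error probability.
\end{definition}

\begin{definition}
The latent capacity region of $\R^*$ is $\mathcal C(\R^*)=\bigcap_{p:\,\R^*\in\mathcal C_p}\mathcal C_p$.
\end{definition}

The \emph{combination network} with capacities $\R^*$ has a link for each nonempty $B$. In $n$ uses, this link delivers the same $\lfloor nR^*_B\rfloor$ bits to all receivers in $B$. The following observation underlies \cite{GT,Tian}. All lemmas are proved in the Appendix unless a proof follows the statement.

\begin{lemma}\label{lem:network}
$\mathcal C(\R^*)$ is the capacity region of the combination network with capacities $\R^*$. In particular, $\mathcal C(c\R^*)=c\,\mathcal C(\R^*)$ for $c>0$.
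\end{lemma}

It is convenient to describe the links by random sets.

\begin{definition}
A \emph{layering} of $\R^*$ consists of numbers $x_1,\dots,x_L>0$ and random sets $B_1,\dots,B_L$, with laws $\mu_1,\dots,\mu_L$, such that
\[
R^*_B=\sum_{j=1}^L x_j\mu_j(B)\qquad\text{for all } B\ne\emptyset .
\]
We put $\delta_{k,j}=\Pr(k\in B_j)$.
\end{definition}

Thus layer $j$ has total rate $x_j$, and receiver $k$ sees a fraction $\delta_{k,j}$ of it. One random set is \emph{stochastically contained} in another if they can be coupled so that the inclusion always holds.

\begin{definition}\label{def:regular}
A layering is \emph{regular} if the following hold for every $k$ and all $i\le j$.
(\textsf{i}) $\delta_{k,i}\le\delta_{k,j}$.
(\textsf{ii}) The set $B_i\setminus\{k\}$ conditioned on $k\in B_i$ is stochastically contained in $B_j$ conditioned on $k\in B_j$, and also in $B_j$ conditioned on $k\notin B_j$. Conditions involving an event of probability zero are void.
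\end{definition}

For $i=j$, condition (\textsf{ii}) is the negative relation used in Poisson approximation \cite{BHJ}. It gives $\Pr(k'\in B_j\mid k\in B_j)\le\Pr(k'\in B_j\mid k\notin B_j)$ for $k'\neq k$. Hence the membership indicators have nonpositive covariances, and
\begin{equation}\label{eq:var}
\operatorname{Var}|B_j\cap G|\le \E|B_j\cap G| \qquad\text{for every } G.
\end{equation}

There are two main examples.
\begin{itemize}
\item \emph{Symmetric vectors.} Use one layer for each group size with positive rate, in increasing order of size. The layer of size $s$ is uniform on the sets of size $s$, and each receiver sees a fraction $s/K$ of it. Condition (\textsf{ii}) holds because a smaller uniform subset of $\mathcal I_K\setminus\{k\}$ is stochastically contained in a larger one.
\item \emph{Product layers.} Each $k$ belongs to $B_j$ independently, with arbitrary probabilities $\delta_{k,j}$ that are nondecreasing in $j$. Conditioning on receiver $k$ does not affect the others, so (\textsf{ii}) follows from (\textsf{i}).
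\end{itemize}

We need three tools. The first is from \cite{HKL}.

\begin{lemma}[$K$-way submodularity]\label{lem:sub}
Let $Z_1,\dots,Z_m$ be subcollections of a finite indexed collection of discrete random variables, and let $U_t$ consist of the variables that belong to at least $t$ of them. For any random variable $V$,
$\sum_{k=1}^m H(Z_k|V)\ge\sum_{t=1}^m H(U_t|V)$.
\end{lemma}

The second is linear superposition coding, in a standard form; see \cite{KM,BPD,RV}.

\begin{lemma}[Matching]\label{lem:match}
Consider finitely many independent pieces $p$, of rate $r_p$ and with audience $T_p$, and links $e$, of rate $c_e$ and seen by $B_e$. Suppose that for each receiver $k$ there are numbers $f^k_{p,e}\ge0$, vanishing unless $k\in B_e\subseteq T_p$, such that
\[
\sum_e f^k_{p,e}=r_p\ \text{ whenever } k\in T_p,\qquad \sum_p f^k_{p,e}\le c_e\ \text{ for all } e.
\]
Then linear codes deliver all pieces to their audiences at rates arbitrarily close to $r_p$.
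\end{lemma}

\begin{lemma}[Transport]\label{lem:transport}
Let $\lambda_j,c_j\ge0$ satisfy $\sum_{j\le l}\lambda_j\le\sum_{j\le l}c_j$ for $l=1,\dots,L$. Then there are $\theta_{j,i}\ge0$, defined for $i\le j$, with $\sum_i\theta_{j,i}=\lambda_j$ and $\sum_j\theta_{j,i}\le c_i$.
\end{lemma}

\section{Main Result}

Fix a layering of $\R^*$. A \emph{splitting} of $\R$ is a family $\rho_{A,j}\ge0$ with $\sum_{j=1}^L\rho_{A,j}=R_A$. Let $\mathcal P$ be the set of vectors $\R$ that have a splitting with
\begin{equation}\label{eq:P}
\sum_{j\le l}\Big(\sum_{A\ni k}\rho_{A,j}+\delta_{k,j}\sum_{A\not\ni k}\rho_{A,j}\Big)\le\sum_{j\le l}\delta_{k,j}x_j,
\qquad k\in\mathcal I_K,\ \ 1\le l\le L.
\end{equation}
In words, a receiver pays in full for the messages it wants, and pays a fraction $\delta_{k,j}$ for the other traffic in layer $j$. It may pay with capacity from that layer or any lower one. Apart from the splitting itself, there are only $KL$ constraints.

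Given $\R$, call $k$ and $k'$ \emph{twins} if $\delta_{k,j}=\delta_{k',j}$ for all $j$, and every $A$ with $R_A>0$ contains both or neither of them. Let $N_k$ be the number of twins of $k$, counting $k$ itself, and put
\[
\eta(\R)=\min\{N_k\delta_{k,j}:\delta_{k,j}>0\}.
\]

\begin{theorem}\label{thm:main}
For every $K$ and every $\R^*$ with a regular layering,
\[
\mathcal P\subseteq\mathcal C(\R^*)\subseteq 2\mathcal P.
\]
Moreover, every $\R\in\mathcal C(\R^*)$ belongs to $\big(1+\frac{1}{2\sqrt{\eta(\R)}}\big)\mathcal P$.
\end{theorem}

Suppose, for instance, that there are $m$ classes of $N$ receivers, the numbers $x_j$ and each class's fractions $\delta_{k,j}$ are fixed, and the messages go to arbitrary unions of classes. Then $\mathcal P$ does not depend on $N$, and the capacity region of these $2^m-1$ messages converges to it as $N\to\infty$. Without twins, $\mathcal P$ can be strictly smaller than $\mathcal C(\R^*)$, and it need not contain $\R^*$.

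\textit{Example:} A packet reaches each receiver $k$ independently with probability $\delta_k>0$, and all terminals know in advance which receivers it will reach. This is a single product layer with $x_1=1$, and $\mathcal P$ is given by
\[
\frac1{\delta_k}\sum_{A\ni k}R_A+\sum_{A\not\ni k}R_A\le1,\qquad k\in\mathcal I_K.
\]
For $m$ large disjoint groups and $\delta_k=\delta$, the sum capacity tends to $m\delta/(1+(m-1)\delta)$. Serving the groups in fixed turns with erasure codes gives only $\delta$.

Our second result is exact for classes of any size. Partition $\mathcal I_K$ into classes $G_1,\dots,G_m$, and call $(|A\cap G_1|,\dots,|A\cap G_m|)$ the \emph{type} of $A$. A rate vector is \emph{class-symmetric} if the rate of a set depends only on its type.

\begin{theorem}\label{thm:exact}
Let $\R^*$ and $\R$ be class-symmetric. Suppose the types on which $\R^*$ is positive can be ordered componentwise as $\boldsymbol a_1\le\dots\le\boldsymbol a_L$, where $\boldsymbol a_j=(a_{1,j},\dots,a_{m,j})$. Let $x_j$ be the sum of $R^*_B$ over the sets of type $\boldsymbol a_j$. Then $\R\in\mathcal C(\R^*)$ if and only if $\R$ has a splitting with
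\begin{equation}\label{eq:exact}
\sum_{j\le l}\sum_A\max\{|A\cap G_g|,a_{g,j}\}\,\rho_{A,j}\le\sum_{j\le l}a_{g,j}x_j,
\qquad 1\le g\le m,\ \ 1\le l\le L.
\end{equation}
\end{theorem}

No ordering is required of the types used by $\R$.

\textit{Example:} Let $m=1$. The coefficient in (\ref{eq:exact}) is nondecreasing in $j$, so Lemma~\ref{lem:transport} lets us move rate to lower layers until the inequality holds in each layer separately. A unit of total rate on groups of size $s$ then buys $s/\max\{b,s\}$ units on groups of size $b$. Per group, the exchange rate is $\binom Ks\binom Kb^{-1}s/\max\{b,s\}$, which is the quantity $\phi_{s,b}$ of \cite{Tian}.

\textit{Example:} For $m\ge2$, a table of exchange rates is no longer enough. Take classes $\{1,2\}$ and $\{3\}$, and links $1,2,13,23$ of rate $1/2$. A message for all three receivers can have rate $1$. The two layers used separately support rates $0$ and $1/2$.

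We now state three consequences. Call $\R$ \emph{balanced} if, for each $s$, the sum $\sum_{A\ni k,\,|A|=s}R_A$ does not depend on $k$. Let $\overline{\R}$ be the average of $\R$ over all permutations of the receivers. It records only the total rate at each group size.

\begin{theorem}\label{thm:universal}
If $\R$ is balanced, then $\frac12\R\in\mathcal C(\overline{\R})$, and no larger constant works for all $K$. Consequently, if $\mathcal C_p$ is convex and invariant under permutations of the receivers, then for every balanced $\R$,
\[
\R\in\mathcal C_p\ \Longrightarrow\ \overline{\R}\in\mathcal C_p\ \Longrightarrow\ \tfrac12\R\in\mathcal C_p .
\]
\end{theorem}

The cut-set outer bound $\mathcal C_{\rm cut}(\R^*)$ consists of the vectors $\R\ge0$ with $\sum_{A\cap G\ne\emptyset}R_A\le\sum_{B\cap G\ne\emptyset}R^*_B$ for all $G$.

\begin{theorem}\label{thm:cut}
If $\R^*$ has a regular layering, then $\mathcal C_{\rm cut}(\R^*)\subseteq\gamma\,\mathcal P\subseteq\gamma\,\mathcal C(\R^*)$, where $\gamma=4e/(e-1)<6.33$.
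\end{theorem}

Finally, consider the real Gaussian channel
\[
Y_k(t)=\sqrt{S_k(t)}\,X(t)+Z_k(t),\qquad \sum_{t=1}^nX(t)^2\le n,
\]
with independent standard Gaussian noises. The gains $S_k(t)\ge0$ are independent across receivers, i.i.d.\ in time and independent of the noises, with $\E\log(1+S_k)<\infty$. Their laws may differ between receivers. All gains are known to all terminals, causally or noncausally. The power constraint holds for every message and gain sequence. Let $\mathcal C_{\rm F}$ be the ergodic capacity region for all $2^K-1$ messages. Each realization of this channel is degraded, and its capacity region is known \cite{Ghorbel}, but the order of the receivers changes with time.

Choose $L\ge1$ so that $\E\frac12\log(1+4^{-L}S_k)\le\frac14$ for all $k$. Define $\mathcal P$ from the product layers
\begin{equation}\label{eq:fading}
x_j=1,\qquad \delta_{k,j}=\Pr(S_k\ge4^{L+1-j}),\qquad j=1,\dots,L.
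\end{equation}
Write $(\R-c)^+$ for the vector with entries $\max\{R_A-c,0\}$.

\begin{theorem}\label{thm:fading}
If $\R\in\mathcal P$, then $(\R-3)^+\in\mathcal C_{\rm F}$. If $\R\in\mathcal C_{\rm F}$, then $(\R-4)^+\in\kappa\mathcal P$, where $\kappa=\min\big\{2,\,1+\frac1{2\sqrt{\eta(\R)}}\big\}$.
\end{theorem}

The constants do not depend on $K$, the message set or the fading laws. For messages to unions of classes with fixed fading laws, $\kappa\to1$ as the classes grow, which leaves a gap of seven bits per message.

\section{Proof of the Forward Part for Theorems \ref{thm:main} and \ref{thm:exact}}

By Lemma~\ref{lem:network} we may work on the combination network. Divide link $B$ into sublinks $(i,B)$ of rate $x_i\mu_i(B)$. In both proofs we cut the messages into pieces, enlarge their audiences, and verify Lemma~\ref{lem:match} one receiver at a time.

\begin{IEEEproof}[Proof of the forward part for Theorem \ref{thm:main}]
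Let $\rho$ satisfy (\ref{eq:P}). Cut $W_A$ into pieces $(A,j,B)$ of rate $\rho_{A,j}\mu_j(B)$, and give each the audience $A\cup B$. This construction does not depend on any particular receiver.

Fix $k$. The pieces of layer $j$ whose audience contains $k$ are of two kinds.
\begin{itemize}
\item Those with $k\in B$ have total rate $\delta_{k,j}\sum_A\rho_{A,j}$. Weighted by rate, their index $B$ has the law of $B_j$ given $k\in B_j$.
\item Those with $k\in A\setminus B$ have total rate $(1-\delta_{k,j})\sum_{A\ni k}\rho_{A,j}$. Weighted by rate, their index $B$ has the law of $B_j$ given $k\notin B_j$.
\end{itemize}
The sum $\lambda_j$ of the two totals is the $j$th term on the left of (\ref{eq:P}). Apply Lemma~\ref{lem:transport} with $c_i=\delta_{k,i}x_i$ to obtain $\theta_{j,i}$.

Suppose $\theta_{j,i}>0$, so that $i\le j$ and $\delta_{k,i}>0$. For each of the two kinds, Definition~\ref{def:regular} couples the index $B$ with a set $B'$ that has the law of $B_i$ given $k\in B_i$ and satisfies $B'\subseteq B\cup\{k\}$. Assign a fraction $\theta_{j,i}/\lambda_j$ of the piece $(A,j,B)$ to the sublinks $(i,B')$, in proportion to the conditional law of $B'$ given $B$.

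This assignment is allowed, since $k\in B'\subseteq B\cup\{k\}\subseteq A\cup B$. It assigns each of these pieces in full. A sublink $(i,B')$ with $k\in B'$ and $\delta_{k,i}>0$ receives the rate
\[
\sum_j\theta_{j,i}\frac{\mu_i(B')}{\delta_{k,i}}\le x_i\mu_i(B'),
\]
and the other sublinks receive nothing. Lemma~\ref{lem:match} therefore delivers each piece to its audience. In particular, every receiver in $A$ obtains all of $W_A$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the forward part for Theorem \ref{thm:exact}]
Here $\mu_j$ is uniform on the sets of type $\boldsymbol a_j$. Let $\Gamma$ be the group of permutations that preserve every class. Both $\R$ and the constraints (\ref{eq:exact}) are invariant under $\Gamma$, so by averaging we may take $\rho$ to be invariant.

Divide the rate $\rho_{A,j}$ equally among pieces $(A,j,T)$ with audience $T$, where $T$ ranges over the supersets of $A$ with
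\[
|T\cap G_g|=\max\{|A\cap G_g|,a_{g,j}\}\qquad\text{for all } g.
\]
Fix $k\in G_g$. By invariance, the pieces of layer $j$ whose audience contains $k$ have total rate
\[
\lambda_j=\frac1{|G_g|}\sum_A\max\{|A\cap G_g|,a_{g,j}\}\,\rho_{A,j}.
\]
The links of layer $i$ seen by $k$ have total rate $c_i=a_{g,i}x_i/|G_g|$. By (\ref{eq:exact}), Lemma~\ref{lem:transport} applies.

If $\theta_{j,i}>0$, then $a_{g,i}\ge1$, and each such audience $T$ has type at least $\boldsymbol a_j\ge\boldsymbol a_i$. So there are sets $B$ of type $\boldsymbol a_i$ with $k\in B\subseteq T$. Spread a fraction $\theta_{j,i}/\lambda_j$ of the piece equally among them. This assignment is invariant under the stabilizer of $k$ in $\Gamma$, which is transitive on the sets of type $\boldsymbol a_i$ containing $k$. Those links are therefore loaded equally, with total load at most $c_i$. Lemma~\ref{lem:match} completes the proof.
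\end{IEEEproof}

\section{Proof of the Converse Part for Theorems \ref{thm:main} and \ref{thm:exact}}

Both converses follow from one outer bound, which holds for every $\R^*$. We first show the mechanism on the example of the Introduction.

\subsection{Bounding One Rate Combination for $K=4$}

Let the links $13,14,23,24$ have rate $1/4$, let $X$ denote all link contents, and let $Y_k$ be the part seen by receiver $k$. Receivers $1$ and $2$ both decode $W_{12}$, and together they see every link. Up to terms $o(n)$,
\[
n\ge H(Y_1,W_{12})+H(Y_2,W_{12})\ge H(X,W_{12})+H(W_{12})\ge n(R_{12}+R_{34})+nR_{12}.
\]
Thus $2R_{12}+R_{34}\le1$, and the code in the Introduction, which has $R_{12}=R_{34}=1/3$, meets this bound.

With several layers, the same step produces joint entropies of some layers and some messages. Different groups of receivers produce different such terms. We need a single splitting that bounds all of them.

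\subsection{A Splitting Defined by the Code}

Fix any layering and a sequence of $(n,\R)$ network codes with vanishing error probability. Divide the bits of link $B$ into strings $X_{j,B}$ of length at most $nx_j\mu_j(B)+1$, and let $X_{j,\emptyset}$ be constant. Put $X_j=(X_{j,B})_B$, and let $X_{>j}$, $X_{\ge j}$ and $X_{<j}$ have the obvious meanings. Order the messages arbitrarily by $\prec$, and define
\begin{equation}\label{eq:rho}
\rho^{(n)}_{A,j}=\frac1n I(W_A;X_j\mid X_{>j},W_{\prec A}).
\end{equation}
The chain rule gives
\begin{equation}\label{eq:marginals}
\sum_j\rho^{(n)}_{A,j}=R_A-o(1),\qquad\qquad n\sum_A\rho^{(n)}_{A,j}=H(X_j\mid X_{>j}).
\end{equation}
The first identity uses the independence of the messages and Fano's inequality. The second holds because the encoder is deterministic.

\begin{lemma}\label{lem:chain}
For $1\le i\le l+1\le L+1$ and any family $\mathcal F$ of message indices,
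\[
H(X_i,\dots,X_l,W_{\mathcal F}\mid X_{>l})\ge n\sum_{j\le l}\sum_A\rho^{(n)}_{A,j}\,\mathbf 1\{j\ge i\text{ or }A\in\mathcal F\}.
\]
\end{lemma}

\begin{IEEEproof}
The left side equals $\sum_{j=i}^lH(X_j\mid X_{>j})+H(W_{\mathcal F}\mid X_{\ge i})$. By (\ref{eq:marginals}), the sum accounts for all terms with $j\ge i$. For the remaining terms,
\[
H(W_{\mathcal F}\mid X_{\ge i})\ge\sum_{A\in\mathcal F}H(W_A\mid X_{\ge i},W_{\prec A})
\ge\sum_{A\in\mathcal F}I(W_A;X_{<i}\mid X_{\ge i},W_{\prec A})
=n\sum_{A\in\mathcal F}\sum_{j<i}\rho^{(n)}_{A,j}.
\]
\end{IEEEproof}

\subsection{The General Outer Bound}

\begin{theorem}\label{thm:outer}
Fix any $\R^*$ and any layering of it, regular or not. Every $\R\in\mathcal C(\R^*)$ has a splitting such that, simultaneously for all $G\subseteq\mathcal I_K$, all real numbers $0\le a_1\le\dots\le a_L$ and all $l$,
\begin{equation}\label{eq:outer}
\sum_{j\le l}\sum_A\max\{|A\cap G|,a_j\}\,\rho_{A,j}\le\sum_{j\le l}x_j\,\E\max\{|B_j\cap G|,a_j\}.
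\end{equation}
\end{theorem}

\begin{IEEEproof}
The set of vectors with such a splitting is closed, so we may assume that $\R$ is achievable on the network. Pass to a subsequence along which the bounded numbers (\ref{eq:rho}) converge. By (\ref{eq:marginals}), the limit $\rho$ is a splitting of $\R$. It was chosen without reference to $G$, $(a_j)$ or $l$, which we now fix.

For $k\in G$, let $Z_k$ consist of the strings $X_{j,B}$ with $j\le l$ and $k\in B$, and the messages $\mathcal W_k$. These strings and $X_{>l}$ determine everything that receiver $k$ sees. Fano's inequality gives $H(Z_k\mid X_{>l})\le n\sum_{j\le l}\delta_{k,j}x_j+o(n)$.

For real $\tau\ge0$, let $U(\tau)$ consist of the strings $X_{j,B}$ with $j\le l$ and $|B\cap G|>\tau$, and the messages $W_A$ with $|A\cap G|>\tau$. For $t-1\le\tau<t$, these are the variables that lie in at least $t$ of the collections $Z_k$. Lemma~\ref{lem:sub} yields
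\begin{equation}\label{eq:U}
\int_0^\infty H(U(\tau)\mid X_{>l})\,d\tau\le\sum_{k\in G}H(Z_k\mid X_{>l})\le n\sum_{j\le l}x_j\,\E|B_j\cap G|+o(n).
\end{equation}
Next, let $V(\tau)$ consist of the strings $X_{j,B}$ with $j\le l$ and $|B\cap G|\le\tau<a_j$. Bounding each entropy by the length of the string gives
\begin{equation}\label{eq:V}
\int_0^\infty H(V(\tau))\,d\tau\le n\sum_{j\le l}x_j\,\E\big(a_j-|B_j\cap G|\big)^++O(1).
\end{equation}
Together, $U(\tau)$ and $V(\tau)$ contain the whole layer $X_j$ for every $j\le l$ with $a_j>\tau$. Since $a_j$ is nondecreasing, these indices form an interval $\{i,\dots,l\}$, possibly empty. By Lemma~\ref{lem:chain},
\[
H(U(\tau)\mid X_{>l})+H(V(\tau))\ge n\sum_{j\le l}\sum_A\rho^{(n)}_{A,j}\,\mathbf 1\big\{\max\{|A\cap G|,a_j\}>\tau\big\}.
\]
Integrate over $\tau$, apply (\ref{eq:U}) and (\ref{eq:V}), divide by $n$, and take the limit. This gives (\ref{eq:outer}).
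\end{IEEEproof}

\subsection{Completing the Converse}

\begin{IEEEproof}[Proof of the converse part for Theorem \ref{thm:exact}]
In (\ref{eq:outer}), take $G=G_g$ and $a_j=a_{g,j}$, which is nondecreasing because the types are nested. Since $|B_j\cap G_g|=a_{g,j}$ always, we obtain (\ref{eq:exact}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse part for Theorem \ref{thm:main}]
Take $G=\{k\}$ and $a_j=\delta_{k,j}$. The left side of (\ref{eq:outer}) becomes the left side of (\ref{eq:P}). On the right,
\[
\E\max\{|B_j\cap G|,a_j\}=\delta_{k,j}+(1-\delta_{k,j})\delta_{k,j}\le2\delta_{k,j}.
\]
Hence $\rho/2$ satisfies (\ref{eq:P}), and $\R\in2\mathcal P$.

Now let $G$ be the set of twins of $k$, and take $a_j=N_k\delta_{k,j}=\E|B_j\cap G|$. If $R_A>0$, then $|A\cap G|$ equals $N_k$ when $k\in A$ and zero otherwise. So the left side of (\ref{eq:outer}) is $N_k$ times that of (\ref{eq:P}). By (\ref{eq:var}),
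\[
\E\max\{|B_j\cap G|,a_j\}=a_j+\tfrac12\,\E\big||B_j\cap G|-a_j\big|\le a_j+\tfrac12\sqrt{a_j}\le a_j\Big(1+\frac1{2\sqrt{\eta(\R)}}\Big).
\]
Dividing $\rho$ by the last factor gives a splitting that satisfies (\ref{eq:P}) for every $k$.
\end{IEEEproof}

\section{Proof of Theorems \ref{thm:universal}, \ref{thm:cut} and \ref{thm:fading}}

\subsection{Balanced Traffic}

\begin{IEEEproof}[Proof of Theorem \ref{thm:universal}]
The layer of $\overline{\R}$ with group size $s$ has total rate $x=\sum_{|A|=s}R_A$ and fraction $\delta=s/K$. Since $\R$ is balanced, counting incidences gives $\sum_{A\ni k,|A|=s}R_A=\delta x$ for every $k$. Split $\frac12\R$ by placing each message in the layer of its own size. This layer contributes $\frac12(\delta x+\delta(1-\delta)x)\le\delta x$ to the left of (\ref{eq:P}). Theorem~\ref{thm:main} gives $\frac12\R\in\mathcal C(\overline{\R})$. The first implication in the statement follows from convexity and invariance.

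For sharpness, let $K=mN$, and let $\R$ give rate $1/m$ to each of $m$ disjoint groups of size $N$. Then $\overline{\R}$ has a single layer, with $x=1$ and $\delta=1/m$, and $\eta(\R)=N/m$. If $c\R\in\mathcal C(\overline{\R})$, the last assertion of Theorem~\ref{thm:main} gives
\[
c\Big(2-\frac1m\Big)\le1+\frac12\sqrt{\frac mN}.
\]
Let $N\to\infty$ and then $m\to\infty$.
\end{IEEEproof}

\subsection{The Cut-Set Bound}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cut}]
Let $\R\in\mathcal C_{\rm cut}(\R^*)$. Give the constraints (\ref{eq:P}) arbitrary multipliers $y_{k,l}\ge0$, and put
\[
\pi_{k,j}=\sum_{l\ge j}y_{k,l},\qquad \varphi_j=\sum_k\delta_{k,j}\pi_{k,j},\qquad w(A)=\min_j\Big(\varphi_j+\sum_{k\in A}\pi_{k,j}\Big).
\]
In the weighted sum of the constraints, the coefficient of $\rho_{A,j}$ is at most $\varphi_j+\sum_{k\in A}\pi_{k,j}$, and the right side is $\sum_jx_j\varphi_j$. By linear programming duality, $\R\in\gamma\mathcal P$ will follow from
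\begin{equation}\label{eq:dual}
\sum_AR_Aw(A)\le\gamma\sum_jx_j\varphi_j .
\end{equation}
We prove this by comparing $w$ with a combination of cuts.

Put $u_0=\min_j\varphi_j$. For $u\ge u_0$, let $j(u)$ be the largest $j$ with $\varphi_j\le u$. The step function $f_k(u)=\pi_{k,j(u)}$ is nonnegative and nonincreasing. Its greatest convex minorant $g_k$ on $[u_0,\infty)$ is continuous, piecewise linear, nonincreasing and eventually constant. For $u>u_0$, the affine function $s\mapsto f_k(2u)(1-s/(2u))$ lies below $f_k$, so $g_k(u)\ge f_k(2u)/2$. Define, for every set $B$,
\[
v(B)=\min_{u\ge u_0}\Big(u+\sum_{k\in B}g_k(u)\Big).
\]
Since $2u\ge\varphi_{j(2u)}$, we have $v(A)\ge w(A)/2$. Since $j(\varphi_j)\ge j$, the choice $u=\varphi_j$ gives $v(B)\le\varphi_j+\sum_{k\in B}\pi_{k,j}$. Hence $\E v(B_j)\le2\varphi_j$.

Let $\nu_B(s)=-\sum_{k\in B}g_k'(s)$. This function is nonnegative and nonincreasing, so
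\[
v(B)=u_0+\sum_{k\in B}g_k(\infty)+\int_{u_0}^\infty\min\{1,\nu_B(s)\}\,ds.
\]
Compare it with
\[
h(B)=u_0\mathbf 1\{B\ne\emptyset\}+\sum_{k\in B}g_k(\infty)+\int_{u_0}^\infty\big(1-e^{-\nu_B(s)}\big)\,ds.
\]
We have $h\le v$ on all sets, and $h\ge(1-1/e)v$ on nonempty sets. The last integrand is the probability that $B$ meets a random set containing each $k$ independently with probability $1-e^{g_k'(s)}$. Thus $h$ is a nonnegative combination of the functions $B\mapsto\mathbf 1\{B\cap G\ne\emptyset\}$, and the cut-set inequalities give $\sum_AR_Ah(A)\le\sum_jx_j\,\E h(B_j)$. Therefore
\[
\sum_AR_Aw(A)\le\frac{2e}{e-1}\sum_AR_Ah(A)\le\frac{2e}{e-1}\sum_jx_j\,\E v(B_j)\le\frac{4e}{e-1}\sum_jx_j\varphi_j,
\]
which is (\ref{eq:dual}). The inclusion $\mathcal P\subseteq\mathcal C(\R^*)$ is part of Theorem~\ref{thm:main}.
\end{IEEEproof}

\subsection{The Fading Channel}

We compare the channel with its binary expansion model \cite{ADT}, and transfer codes between the two by random pruning, as in \cite{AK,KRV}.

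\begin{lemma}\label{lem:prune}
Consider the fading channel or a combination network. Suppose that for arbitrarily large $n$ there is a length-$n$ encoder at rates $\R$ with $H(\mathcal W_k\mid O_k)\le nc+o(n)$ for all $k$, where $O_k$ is everything receiver $k$ observes. Then $(\R-c)^+$ is in the capacity region.
\end{lemma}

We also use the following bound for an integer random variable $J$. It follows by comparison with the distribution $2^{-|j|}/3$:
\begin{equation}\label{eq:integer}
H(J)\le\log3+\E|J|.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fading}]
Let $\R^*$ be the vector with the layering (\ref{eq:fading}). Let $d_k$ be the largest $i\in\{1,\dots,L\}$ with $S_k\ge4^i$, or zero if there is none. In each time slot, say that \emph{digit} $i$ has audience $\{k:d_k\ge i\}$, for $i=1,\dots,L$. This set has law $\mu_{L+1-i}$, so the expected number of digits per slot with audience $B$ is $R^*_B$. By Theorem~\ref{thm:main}, it suffices to prove
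\[
\R\in\mathcal C(\R^*)\Rightarrow(\R-3)^+\in\mathcal C_{\rm F},\qquad\qquad
\R\in\mathcal C_{\rm F}\Rightarrow(\R-4)^+\in\mathcal C(\R^*).
\]
Here we use that setting some rates to zero cannot decrease $\eta$.

For the first implication, take reliable network codes with capacities $(1-\epsilon)\R^*$ and rates $(1-2\epsilon)\R$. In each slot, let the digit $b_i$ be the next unsent bit of the link indexed by its audience, or zero if there is no such bit. All bits are sent with probability tending to one. Transmit $X=2U-1$, where $U=\sum_ib_i2^{-i}$. This rule is causal and satisfies the power constraint.

A receiver with $d=d_k\ge1$ can compute $2^dU+Z'$, where, given the gains, $Z'$ is centered Gaussian with variance $4^{d-1}/S_k\le1/4$. Its digits are given by $\lfloor2^dU\rfloor$. The correction $J=\lfloor2^dU+Z'\rfloor-\lfloor2^dU\rfloor$ satisfies $\E|J|\le1+\E|Z'|\le1.4$, so $H(J)<3$ by (\ref{eq:integer}). With the corrections for all slots, the receiver could decode reliably. Hence $H(\mathcal W_k\mid O_k)\le3n+o(n)$. Apply Lemma~\ref{lem:prune} and let $\epsilon\to0$.

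For the second implication, take reliable codes for the fading channel at rates $\R$. By Markov's inequality and the law of large numbers, for each large $n$ we can fix a gain sequence with three properties:
\begin{itemize}
\item the conditional error probability tends to zero;
\item at most $n(1+\epsilon)R^*_B$ digits have audience $B$, for each nonempty $B$;
\item the time average of $\frac12\log(1+4^{-L}S_k(t))$ is at most $\frac14+\epsilon$, for each $k$.
\end{itemize}
Write $X(t)+\frac12=J(t)+U(t)$, with $J(t)$ an integer and $U(t)\in[0,1)$. On the network with capacities $(1+\epsilon)\R^*$, send each of the first $L$ binary digits of $U(t)$ over the link of its audience. Receiver $k$ obtains the collection $O_k$ of the first $d_k(t)$ digits of every $U(t)$. With $Y_k^n$ denoting its output on the Gaussian channel,
\[
H(\mathcal W_k\mid O_k)\le H(J^n)+I(\mathcal W_k;Y_k^n\mid O_k,J^n)+H(\mathcal W_k\mid Y_k^n).
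\]
The last term is $o(n)$. Since $|J(t)|\le|X(t)|+\frac12$ and $\sum_t|X(t)|\le n$, the first is at most $n(\log3+\frac32)$ by (\ref{eq:integer}).

Given $O_k$ and $J^n$, the input $X(t)$ lies in a known interval of length $2^{-d_k(t)}$. The Gaussian maximum entropy bound shows that the middle term is at most
\[
\sum_t\tfrac12\log\big(1+4^{-d_k(t)-1}S_k(t)\big).
\]
A summand is at most $\frac12$ if $d_k(t)<L$, and at most $\frac12\log(1+4^{-L}S_k(t))$ otherwise. The sum is thus at most $n(\frac34+\epsilon)$. As $\log3+\frac32+\frac34<4$, Lemma~\ref{lem:prune} gives $(\R-4)^+\in(1+\epsilon)\,\mathcal C(\R^*)$ for all small $\epsilon$. Let $\epsilon\to0$.
\end{IEEEproof}

\section{Conclusion}

For a symmetric or layered product rate vector, one linear program describes the latent capacity region to within a factor of two, for any number of receivers and any messages. The description becomes exact in the limit of large classes, and a second program is exact for class-symmetric vectors with nested link types. The forward proof enlarges each audience by a random link set. The converse reads a rate splitting off the code by the chain rule.

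The bound of Theorem~\ref{thm:outer} holds for every $\R^*$, and it would be useful to know where else it is tight. Our codes use a number of pieces that can be exponential in $K$, and the fading result needs all gains to be known at all terminals. We do not know how far either requirement can be relaxed.

\appendices
\section{Proof of the Lemmas}

\begin{IEEEproof}[Proof of Lemma \ref{lem:network}]
The network is a channel on which $\R^*$ is achievable, so its capacity region contains $\mathcal C(\R^*)$. This capacity region scales with the link capacities, by a change of block length.

Conversely, suppose $\R^*\in\mathcal C_p$ and $\R$ is in the capacity region of the network. Take a reliable network code with capacities $(1-\epsilon)\R^*$ and rates $(1-2\epsilon)\R$. Add an independent uniform dither to the content of each link, and send the results as the messages of a reliable code for $p$ at rates $(1-\epsilon)\R^*$. These messages are independent and uniform, so the total error probability vanishes. Some fixed value of the dithers is as good as the average. Letting $\epsilon\to0$ gives $\R\in\mathcal C_p$.
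\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sub}]
Replace two incomparable collections by their union and intersection. By submodularity, the sum of conditional entropies does not increase. The multiplicity of each variable is unchanged, and the sum of the squared cardinalities increases. The process therefore ends in a chain, which must be $U_1\supseteq\dots\supseteq U_m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:match}]
Use a field of size $2^s>K$. Give piece $p$ $\lfloor nr_p/s\rfloor$ symbols and link $e$ $\lceil nc_e/s\rceil$ symbols; the rounding does not affect the limiting rates. Let each symbol of $e$ be a linear combination, with its own indeterminate coefficients, of the symbols of all pieces with $B_e\subseteq T_p$.

The equations seen by receiver $k$ involve only pieces with $k\in T_p$. The numbers $f^k_{p,e}$ verify Hall's condition for matching each of these unknown symbols to a distinct equation in which it occurs. So the receiver's matrix has a minor of full column size that is a nonzero polynomial, of degree at most one in each coefficient. The product of the $K$ minors has degree at most $K<2^s$ in each coefficient. It is therefore nonzero at some point over the field, and at that point all receivers can decode.
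\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:transport}]
Treat $j=1,\dots,L$ in order, and take $\lambda_j$ from the unused parts of $c_1,\dots,c_j$. Their total is $\sum_{i\le j}c_i-\sum_{i<j}\lambda_i\ge\lambda_j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:prune}]
Regard one block as a letter, and use many independent blocks. For each $A$, draw an independent codebook of rate $R'_A$ per original channel use, with letters i.i.d.\ uniform on the alphabet of $W_A$. Averaged over the codebooks, receiver $k$ faces a memoryless multiple access channel with inputs $\mathcal W_k$, in which the other codewords act as noise. By the multiple access coding theorem \cite{EGK}, it decodes reliably if
\[
n\sum_{A\in\mathcal F}R'_A<I(W_{\mathcal F};O_k\mid\mathcal W_k\setminus W_{\mathcal F})
\]
for every nonempty family $\mathcal F$ of its messages of positive rate. The right side is at least
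\[
H(W_{\mathcal F})-H(\mathcal W_k\mid O_k)\ge n\Big(\sum_{A\in\mathcal F}R_A-c-o(1)\Big).
\]
For any $\epsilon>0$ and large $n$, all these conditions hold with $\R'=(\R-c-\epsilon)^+$. A union bound over the receivers gives one choice of codebooks that serves them all.
\end{IEEEproof}

\end{document}
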